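# A Quadratic Threshold for Dimension-Free Identification of the Curvature of a Latent Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** The curvature of a network's latent space can be read from a triangle and the midpoint of one side, without knowing the dimension $p$ of the space. Approximate midpoints, however, appear in a uniform sample from a ball only when the sample is exponentially large in $p$. We determine how far this can be improved, for $n$ uniform points in a convex ball of fixed radius and constant curvature, as $p\to\infty$. Exact distances rule out every other constant curvature, in every dimension, above a sharp threshold $n\sim\alpha^*p^2$, and fail to do so below it. The constant is explicit and equals $1/6$ in Euclidean space. We then suppose that only one graph is observed, drawn from the latent distance model with exponential link and no random effects. For Euclidean and hyperbolic balls, a confidence set that is valid in all dimensions can shrink to the true curvature if and only if $n/p^2\to\infty$. The lower bounds use competing spaces of larger dimension, and they persist under random effects.

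## 1 Introduction

A latent distance model places the nodes of a network in a metric space and makes nearby nodes more likely to connect (Hoff et al., 2002). The space is usually spherical, Euclidean or hyperbolic, and its curvature shapes the clustering and hierarchy of the graph. An analyst who wants to learn the curvature rarely knows the dimension. It is therefore useful to have conclusions about curvature that hold whatever the dimension may be.

Wilkins-Reeves and McCormick (2022) obtain such conclusions from a triangle and the midpoint of one of its sides. These four points lie on a totally geodesic surface, so the ambient dimension does not enter their estimating equation. It does enter the sample size. They show that among $n$ points in dimension $p$, some point lies within $O_P(n^{-3/p})$ of the midpoint of two others, and this gap controls the bias of their estimator. In a high-dimensional ball the gap stays bounded away from zero until $n$ is exponential in $p$. We ask how many points any dimension-free method needs.

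We answer this question for uniform samples from a convex ball of fixed radius, as $p\to\infty$. Our contributions are as follows.

First, we find the limit of the set of curvatures that are compatible with the exact distances. Below a sharp threshold $\alpha^*p^2$ this set contains an interval, and above it the set is exactly one point. In particular, up to an explicit multiple of $p^2$ points, a hyperbolic sample is isometric both to a Euclidean set and to a spherical set.

Second, we show that the order $p^2$ survives when each distance is replaced by one Bernoulli edge. For Euclidean and hyperbolic balls we construct models of larger curvature, with independent latent positions, whose graphs cannot be told apart from the true one when $n=o(p^2)$. In the model without random effects we give a confidence set that is valid in every dimension and shrinks to the true curvature whenever $n/p^2\to\infty$. No logarithmic factor is lost.

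Section 1.1 reviews earlier work. Section 2 states the results, and Section 3 discusses their limits. All proofs are in Appendix A.

### 1.1 Literature Review

Matrix criteria for embedding distances in a space of constant curvature go back to Schoenberg (1935). Lubold et al. (2023) apply them to distances between cliques, and Wilkins-Reeves and McCormick (2022) introduce midpoints because such criteria need not single out one curvature. Li et al. (2023) give rates for the maximum likelihood estimator of hyperbolic curvature in a fixed dimension. Kume et al. (2026) select curvature and dimension from a spectral measure of fit, which they differentiate in the curvature. Papamichalis and Ruane (2026) use equilibrium stresses to separate three-dimensional geometries. We know of no earlier result that determines how the sample size must grow with the dimension when that dimension is unknown.

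Work on high-dimensional geometric graphs mostly tests against an Erdős–Rényi graph (Bubeck et al., 2016). Mao et al. (2026) also show that $n\asymp p^2$ is critical for estimating latent positions on a sphere under a smooth kernel. Our obstruction is different, since it is present even when all distances are known exactly.

Our tools come largely from random matrix theory. The expansion of kernel matrices follows El Karoui (2010) and Ghorbani et al. (2021). We use the Marchenko–Pastur law for spherical harmonics (Lu and Yau, 2022; Misiakiewicz, 2022) and the rank-one argument of Benaych-Georges and Nadakuditi (2011). Kogan et al. (2024) locate the spectral edges for data with independent coordinates, and Misiakiewicz and Wen (2026) use those edges for ellipsoid fitting, another problem with a quadratic threshold. We prove the one edge that we need on the sphere by adapting the barrier method of Chafaï and Tikhomirov (2018).

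## 2 Methods

### 2.1 Geometric Environment

Let $\mathcal M^p(\kappa)$ be the complete, simply connected manifold of dimension $p$ and constant curvature $\kappa$. Put
$$s_\kappa(r)=\frac{\sin(\sqrt\kappa\, r)}{\sqrt\kappa},\qquad c_\kappa(r)=\cos(\sqrt\kappa\, r),\qquad q_\kappa(r)=\frac{1-c_\kappa(r)}{\kappa}.$$
These are entire functions of $\kappa$. For example, $q_0(r)=r^2/2$. We make two assumptions about the sample.

- **(A1)** The true curvature $\kappa_0$ and a radius $R>0$ are fixed, with $\kappa_0R^2<\pi^2/4$.
- **(A2)** $Z_1,\dots,Z_n$ are independent and uniform in a ball of radius $R$ in $\mathcal M^p(\kappa_0)$.

Write $d_{ij}=d(Z_i,Z_j)$. Limits are taken as $p\to\infty$, and "with high probability" means with probability tending to one.

Define $D$ by $q_{\kappa_0}(D)=s_{\kappa_0}(R)^2$. It is the hypotenuse of a right triangle with both legs of length $R$. If $\log n=o(p)$, concentration of the radii and angles gives $\max_{i\ne j}|d_{ij}-D|=o_P(1)$. Every sample point is then at least $D/2-o_P(1)$ from the midpoint of any two others.

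### 2.2 Identifying Curvature from Distances

**Definition 1.** The *identified set* $\mathcal I$ consists of all $\kappa\in\mathbb R$ such that $(d_{ij})$ is the distance matrix of $n$ points in $\mathcal M^{p'}(\kappa)$ for some $p'$.

Any bounds on the curvature that use only the distances, and are valid in all dimensions, must enclose $\mathcal I$.

Let $\bar\kappa=(\pi/2D)^2$, which exceeds $\kappa_0$. Write
$$S=s_\kappa(D),\qquad C=c_\kappa(D),\qquad T=S/(1+C),$$
and let $S_0,C_0,T_0$ be the values at $\kappa=\kappa_0$. For $\kappa<\bar\kappa$ define
$$a=\frac12\Big(\frac{C_0}{S_0}-\frac CS\Big),\qquad b=\frac{T-T_0}{T_0^2}-a,\qquad \theta=\frac1{SC}-\frac1{S_0C_0}.$$
The threshold for a competing curvature $\kappa\in(\kappa_0,\bar\kappa)$ will be
$$\Lambda(\kappa)=\frac{a}{\theta+2a}+\frac b\theta. \tag{1}$$
At $\kappa=\kappa_0$, ratios of $a,b,\theta$ are read as limits. We set $\Lambda=0$ on $[\bar\kappa,\infty)$.

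**Lemma 2.** Assume (A1). The functions $a$, $a+b$ and $\theta$ have positive derivatives on $(-\infty,\bar\kappa)$. On $[\kappa_0,\bar\kappa)$,
$$\frac ba>-\Big(\frac{\theta}{\theta+2a}\Big)^2. \tag{2}$$
The function $\Lambda$ is continuous on $[\kappa_0,\infty)$ and positive on $[\kappa_0,\bar\kappa)$. If $\kappa_0=0$, its maximum is $1/6$.

**Theorem 3 (Limit of the Identified Set).** Assume (A1), (A2) and $n/p^2\to\alpha\in(0,\infty)$. Each of the following holds with high probability.

1. $\mathcal I$ contains no $\kappa<\kappa_0$.
2. $\mathcal K\subset\mathcal I$, for any fixed compact $\mathcal K\subset(\kappa_0,\bar\kappa)$ on which $\Lambda>\alpha$.
3. $\mathcal I\cap\mathcal K\subset\{\kappa_0\}$, for any fixed closed $\mathcal K\subset[\kappa_0,\infty)$ on which $\Lambda<\alpha$.

The proof is in Section A.3. Raising the curvature adds three terms to the Gram matrix of the sample. Two of them have weights $a$ and $b$: the Gram matrix of the quadratic spherical harmonics, and the identity. The third is negative, has rank one and weight $\theta$, and comes from the fluctuations of the radii. These are of order $1/p$, so the third term has norm of order $n/p^2$. It destroys positive semidefiniteness when $n/p^2$ passes $\Lambda(\kappa)$.

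Adding points can only shrink $\mathcal I$, so the theorem gives a sharp threshold.

**Corollary 4.** Assume (A1) and (A2), and let $\alpha^*=\max\Lambda$. With high probability:

- if $\limsup n/p^2<\alpha^*$, then $\mathcal I$ contains a fixed interval of positive length;
- if $\liminf n/p^2>\alpha^*$, then $\mathcal I=\{\kappa_0\}$;
- if $\kappa_0<0$ and $\limsup n/p^2<\Lambda(0)$, then $\mathcal I$ contains a neighborhood of $0$.

For a Euclidean ball, $\alpha^*=1/6$.

For example, $\kappa_0=-1$ and $R=2.5$ give $D\approx4.32$ and $\Lambda(0)\approx4.14$. With high probability, $4p^2$ points from this hyperbolic ball have exactly the distances of a Euclidean set, and also those of a spherical set.

### 2.3 Inference in Latent Distance Models

We now observe only a graph, drawn from the model used by Wilkins-Reeves and McCormick (2022). Given the positions and random effects $\nu_i\le0$, edges are independent with
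$$\mathbb P(A_{ij}=1\mid Z,\nu)=\exp(\nu_i+\nu_j-d_{ij}). \tag{3}$$
The $\nu_i$ are i.i.d. and independent of the positions.

The competing configurations in Theorem 3 give exactly the same edge probabilities as the true one. Their points are not independent, however, and they exist only below the threshold. The next construction removes both restrictions when $\kappa_0\le0$.

**Theorem 5 (Lower Bound for Networks).** Assume (A1), (A2), $\kappa_0\le0$ and $n=O(p^2)$. Fix $\kappa_1\in(\kappa_0,\bar\kappa)$. There is a constant $L_1=L_1(\kappa_0,\kappa_1,R)$ with the following property. For each fixed $\kappa\in(\kappa_0,\kappa_1]$ there are distributions $F'_p$ with continuous densities on $\mathcal M^{p'}(\kappa)$, where $p'=p+p^2+p^3+p^4$, such that for every law of the random effects
$$\mathrm{TV}(\mathbb P,\mathbb P')\le L_1(\kappa-\kappa_0)\frac n{p^2}+o(1).$$
Here $\mathbb P$ is the law of the graph under (A2), and $\mathbb P'$ is its law when the positions are i.i.d. from $F'_p$.

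Thus, when $n=o(p^2)$, no test separates the hyperbolic ball model from suitable Euclidean or spherical models. The proof is in Section A.4.

For the matching upper bound we take $\nu\equiv0$, as the same authors do in their cybersecurity application. Call a confidence set *dimension-free at level* $1-\delta$ if it covers $\kappa$ with probability at least $1-\delta$ for every $\kappa$, every $p'$ and every fixed configuration in $\mathcal M^{p'}(\kappa)$.

Set $A_{ii}=1$. Split the nodes into $\mathcal N_1=\{1,\dots,\lfloor n/2\rfloor\}$ and its complement $\mathcal N_2$. For $i\in\mathcal N_1$, let $w_i$ be the fraction of $\mathcal N_2$ adjacent to $i$, minus the average of these fractions over $\mathcal N_1$. Put $w_i=0$ on $\mathcal N_2$. Let $\mathcal C$ be the set of $\kappa$ for which some configuration in some $\mathcal M^{p'}(\kappa)$ has edge probabilities $P'_{ij}=\exp(-d'_{ij})$ satisfying
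$$\|A-P'\|\le L\sqrt n,\qquad |w^\top(A-P')w|\le L|w|^2. \tag{4}$$
Here $\|\cdot\|$ is the operator norm and $|\cdot|$ is the Euclidean norm.

**Theorem 6 (Upper Bound for Networks).** Let $\nu\equiv0$ and $\delta\in(0,1)$. There is a constant $L=L(\delta)$ for which $\mathcal C$ is dimension-free at level $1-\delta$. Under (A1) and (A2), if $n/p^2\to\infty$, then for every $\epsilon>0$ we have $\mathcal C\subset[\kappa_0-\epsilon,\kappa_0+\epsilon]$ with high probability.

The proof is in Section A.5. The first condition in (4) rules out smaller curvatures. The statistic $w^\top Aw$ measures how strongly nodes of high degree connect to each other. We show that any fitting configuration of larger curvature makes this statistic too large.

**Corollary 7.** Assume (A1), (A2), $\kappa_0\le0$ and $\nu\equiv0$, and fix $\delta\in(0,1)$. A dimension-free confidence set at level $1-\delta$ can shrink to $\kappa_0$, in the sense of Theorem 6, if and only if $n/p^2\to\infty$.

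*Proof.* Theorem 6 gives sufficiency. If $n/p^2$ is bounded along a subsequence, Theorem 5 gives a fixed $\kappa>\kappa_0$ with $\mathrm{TV}\le(1-\delta)/2$ eventually along it. Under $\mathbb P$, the confidence set then contains $\kappa$ with probability at least $(1-\delta)/2$. ∎

When $\kappa_0>0$, Theorem 6 still applies, and Corollary 4 rules out shrinking if $\limsup n/p^2<\alpha^*$. The critical order is therefore $p^2$ in all three geometries.

## 3 Discussion

For a uniform ball, the exponential sample size needed for midpoints can be reduced to a quadratic one, and no further. The lower bounds are the price of leaving the dimension unrestricted. Our competitors live in dimensions larger than $p$, so the bounds do not apply to an analyst who knows $p$.

Three questions remain open here. We have not proved an upper bound for networks with unknown random effects, which can imitate the radial fluctuations that our method uses. We do not give an efficient algorithm for computing $\mathcal C$. Finally, our thresholds use the radial law of the uniform distribution, and other latent distributions may behave differently.

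## A Proofs of Theorems

### A.1 Notation and Coordinates

Let $J=\mathbf 1\mathbf 1^\top$ and $\Pi=I-J/n$. Scalar functions act on matrices entrywise, and $\circ$ is the entrywise product. We write $\overline M=M\mathbf 1/n$ for the vector of row means and $\operatorname{av}M$ for the mean of all entries. We use the normalized norms $|v|_n=|v|/\sqrt n$ and $\|M\|_n=\|M\|_F/n$. For random quantities, $O$ and $o$ are meant in probability.

Fix an origin in a space of curvature $\kappa$. Give the point at distance $r$ in direction $u$ the coordinates $y=q_\kappa(r)$ and $V=s_\kappa(r)u$, so that $|V|^2=2y-\kappa y^2$. The law of cosines reads
$$q_\kappa(d_{ij})=y_i+y_j-\kappa y_iy_j-\langle V_i,V_j\rangle. \tag{5}$$
We use the classical embedding criteria in the following form.

**Lemma 8.** Let $d$ be a distance matrix and $Q=q_\kappa(d)$.

1. Suppose that $\kappa d_{ij}^2\le\pi^2$, $y_i>0$ and $\kappa y_i<1$ for all $i,j$. If $y\mathbf 1^\top+\mathbf 1y^\top-\kappa yy^\top-Q\succeq0$, then $d$ embeds at curvature $\kappa$.
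2. Suppose that $d$ embeds at curvature $\kappa$. Let $\mathbf 1^\top\psi=1$ and $\mathbf 1^\top w=0$, and if $\kappa<0$ assume $\kappa\psi^\top Q\psi<1$. Then
$$\mathcal F:=-(1-\kappa\psi^\top Q\psi)\,w^\top Qw-\kappa(\psi^\top Qw)^2\ge0. \tag{6}$$

*Proof.* For part 1, write the matrix as $(\langle V_i,V_j\rangle)$. Its diagonal is $2y_i-\kappa y_i^2$, so the pairs $(y_i,V_i)$ define points, and (5) gives their distances.

For part 2, the matrix $J-\kappa Q=c_\kappa(d)$ is positive semidefinite if $\kappa>0$, and has at most one positive eigenvalue if $\kappa<0$. Apply the Cauchy–Schwarz inequality in the first case and its reverse in the second. If $\kappa=0$, use (5). ∎

Let $(r_i,u_i)$ be the polar coordinates of $Z_i$ about the center of the ball. The radii are independent of the directions. Put $\bar q=q_{\kappa_0}(D)=S_0T_0$, note that $C_0=c_{\kappa_0}(R)^2$, and define
$$e_i=\frac{c_{\kappa_0}(R)}{\bar q}\big(q_{\kappa_0}(R)-q_{\kappa_0}(r_i)\big),\qquad \sigma_i=\frac{s_{\kappa_0}(r_i)}{s_{\kappa_0}(R)},\qquad \omega=\frac{\kappa_0\bar q}{C_0}>-1.$$
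Let $t_{ij}=\langle u_i,u_j\rangle$. Let $U$ and $X$ have rows $u_i$ and $x_i=\sigma_iu_i$. Then (5) becomes
$$q_{\kappa_0}(d_{ij})=\bar q(1-\zeta_{ij}),\qquad \zeta=B+\Gamma,\qquad B=e\mathbf 1^\top+\mathbf 1e^\top+\omega ee^\top,\qquad \Gamma=XX^\top,$$
where $|\zeta_{ij}|\le1$ and $\zeta_{ii}=1$.

The variable $e_i\in[0,1)$ has density proportional to
$$\sigma^{p-2}=(1-2e-\omega e^2)^{(p-2)/2}\le\exp(-(p-2)e).$$
Hence $pe_i$ has exponential tails and converges, with all moments, to a standard exponential variable. Put $\hat e=e-\mathbb Ee$. Its entries are i.i.d. with variance $(1+o(1))p^{-2}$. We also have $\mathbb E|t_{12}|^k=O(p^{-k/2})$.

If $\liminf n/p^2>0$, then
$$\Big\|\frac pnU^\top U-I\Big\|=o(1),\qquad |U^\top\mathbf 1|=O(\sqrt n),\qquad \|\zeta-UU^\top\|_n+\|\zeta^{\circ2}\|_n=O(1/p). \tag{7}$$
The first bound is the sub-Gaussian covariance estimate (Vershynin, 2018, Theorem 4.6.1). The others follow from second moments.

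Finally, define $f=f^\kappa$ by $f(\zeta)=-q_\kappa(r)$ when $q_{\kappa_0}(r)=\bar q(1-\zeta)$. It is jointly smooth in $(\kappa,\zeta)\in\mathbb R\times[-1,1]$, because $q_\kappa(r)$ is smooth in $r^2$ and $q_{\kappa_0}$ has positive derivative in $r^2$ for $r\le2R$. It is affine when $\kappa=\kappa_0$. Let $f_k$ be its Taylor coefficients at $0$, and put $f_*=f(1)-f_0-f_1-f_2$. Since $f(1)=0$ and $C^2+\kappa S^2=1$, differentiation gives, for $\kappa<\bar\kappa$,
$$f_0=-ST,\quad f_1=T_0S,\quad f_2=T_0^2Sa,\quad f_*=T_0^2Sb,\quad \frac{\kappa f_1^2}C-f_1\omega-2f_2=T_0^2S\theta. \tag{8}$$

### A.2 Proof of Lemma 2

Rescale so that $D=1$. The claim about derivatives follows from
$$\frac CS=1-\sum_{j\ge1}\frac{2\kappa}{j^2\pi^2-\kappa},\qquad T=\sum_{j\text{ odd}}\frac4{j^2\pi^2-\kappa},\qquad SC=\prod_{j\ge1}\Big(1-\frac{4\kappa}{j^2\pi^2}\Big).$$
Since $a,b,\theta$ vanish at $\kappa_0$, the ratios in (1) and (2) extend continuously there. As $\kappa\uparrow\bar\kappa$, we have $\theta\to\infty$ and so $\Lambda\to0$.

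**Case 1: $\kappa_0\le0$.** Let $\kappa_0<\kappa<\bar\kappa$, and define $\Phi$ by $\Phi(q_{\kappa_0}(r))=q_\kappa(r)$. Two differentiations in $r$ give
$$(2q-\kappa_0q^2)\Phi''+(1-\kappa_0q)\Phi'=1-\kappa\Phi.$$
Differentiating this $k\ge1$ times in $q$, and evaluating at $q=q_{\kappa_0}(r)$, gives
$$\frac{d}{dr}\big(s_{\kappa_0}^{2k+1}\Phi^{(k+1)}\big)=(k^2\kappa_0-\kappa)\,s_{\kappa_0}^{2k}\,\Phi^{(k)}.$$
Here $k^2\kappa_0-\kappa<0$, and $\Phi'=s_\kappa/s_{\kappa_0}>0$ for $0<r\le D$. By induction the derivatives of $\Phi$ alternate in sign. Equivalently,
$$f^{(k)}>0\ \text{ on }[0,1)\quad\text{for all }k\ge1. \tag{9}$$
Taylor's theorem gives $f_*>0$. Thus $b>0$, which proves (2).

**Case 2: $\kappa_0\ge0$.** We use the standard expansions
$$1-\sqrt\kappa\cot\sqrt\kappa=\sum_{j\ge1}\beta_j\kappa^j,\qquad \sqrt\kappa\tan\sqrt\kappa=\sum_{j\ge1}\tau_j\kappa^j.$$
Their coefficients are positive and satisfy $\tau_j=(4^j-1)\beta_j$, $\tau_1=1$, $\tau_2=1/3$ and $\tau_{j+1}<4\tau_j/\pi^2$. We have
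$$2a=\sum_j\beta_j(\kappa^j-\kappa_0^j),\qquad \theta+2a=\sum_j\tau_j(\kappa^j-\kappa_0^j).$$
Hence $\theta+2a\ge6a$, and so $\theta/(\theta+2a)\ge2/3$. Next, $1/T=2-2\sum_j\beta_j(\kappa/4)^j$ gives
$$a+b\ge1/T_0-1/T\ge(\kappa-\kappa_0)/6.$$
The function $a$ is convex with $a'(\bar\kappa)=1/4$, so $a\le(\kappa-\kappa_0)/4$. Therefore $b/a\ge-1/3>-4/9$, which proves (2).

In both cases, (2) implies $\Lambda>0$.

Finally let $\kappa_0=0$, so that both cases apply. Then $a+b=2\sum_{j\ge1}4^{-j}\tau_{j+1}\kappa^j$, and
$$\Lambda\le\frac{a+3b/2}{\theta+2a}=\frac{\sum_j(3\cdot4^{-j}\tau_{j+1}-\beta_j/4)\kappa^j}{\sum_j\tau_j\kappa^j}.$$
The coefficient in the numerator is $\tau_1/6$ for $j=1$, and is less than $3\tau_j/32$ for $j\ge2$. So $\Lambda\le1/6$. As $\kappa\to0$ we have $a\sim\kappa/6$, $b=O(\kappa^2)$ and $\theta\sim2\kappa/3$, which gives $\Lambda(0)=1/6$. ∎

### A.3 Proof of Theorem 3

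We first prove four lemmas. In the first three, $n/p^2\to\alpha$ and $\gamma=2\alpha$. Then
$$\max_ie_i=O(\log p/p),\qquad |e|=O(1),\qquad \max_{i\ne j}|\zeta_{ij}|=O\big(\sqrt{\log p/p}\big),\qquad \|\Gamma\|=O(p).$$
Let $W_2,W_3,W_4$ be the matrices obtained by evaluating the Gegenbauer polynomials
$$\frac{pt^2-1}{p-1},\qquad\frac{(p+2)t^3-3t}{p-1},\qquad\frac{(p+2)(p+4)t^4-6(p+2)t^2+3}{p^2-1}$$
at $t=t_{ij}$. Put $W=W_2$.

Call a matrix *negligible* if it has the form
$$\eta J+g\mathbf 1^\top+\mathbf 1g^\top+XH^\top+HX^\top+E,\qquad |\eta|+|g|+\|H\|+\|E\|=o(1). \tag{10}$$
We write $\equiv$ for equality up to a negligible matrix.

**Lemma 9.** We have $\|W\|=O(p^{1/3})$. Uniformly over functions $f$ in a bounded subset of $C^5[-1,1]$,
$$f(\zeta)\equiv f_0J+f_1\zeta+f_2(W+2ee^\top)+f_*I.$$

*Proof.* Let $N_k\asymp p^k$ be the dimension of the spherical harmonics of degree $k$. By the addition formula, the product of the entries of $W_k$ around a cycle on $j$ distinct indices has mean $N_k^{1-j}$.

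Expand $\operatorname{tr}(W_k-I)^6$ over closed walks. A walk on six distinct indices is a cycle, and a walk on five is two cycles sharing one index. For all other walks use Hölder's inequality and $\mathbb E(W_k)_{12}^6=O(p^{-3k})$. This gives
$$\mathbb E\operatorname{tr}(W_k-I)^6=O\big(n^6N_k^{-5}+n^5N_k^{-4}+n^4p^{-3k}\big).$$
So $\|W\|=O(p^{1/3})$, and $\|W_k-I\|=o(1)$ for $k=3,4$.

Express $t^k$ in Gegenbauer polynomials and use $\max_i|\sigma_i-1|=O(\log p/p)$. Up to $o(1)$ in operator norm,
$$\Gamma^{\circ2}=p^{-1}(\sigma_i^2\sigma_j^2)_{ij}+W,\qquad \Gamma^{\circ3}=3\Gamma/p+I,\qquad \Gamma^{\circ4}=O(p^{-2})J+I.$$
The vector $(1-\sigma_i^2)_i$ has norm $O(1)$, and $\|X\|=O(\sqrt p)$. Hence $\Gamma^{\circ2}\equiv W$ and $\Gamma^{\circ3}\equiv\Gamma^{\circ4}\equiv I$.

Entrywise multiplication by $B$ multiplies operator norms by $O(\log p/p)$. The remaining terms of $\zeta^{\circ2},\zeta^{\circ3},\zeta^{\circ4}$ are therefore as follows.

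- $B^{\circ2}\equiv2ee^\top$, since the vector $(e_i^2)_i$ has norm $o(1)$.
- $B\circ\Gamma=XH^\top+HX^\top+o(1)$ with $H=\operatorname{diag}(e)X$, so it is negligible.
- $B\circ\Gamma^{\circ2}=B/p+o(1)$ is negligible.
- $B\circ\Gamma^{\circ3}$, $B^{\circ3}$, $B^{\circ4}$, and $B^{\circ j}\circ\Gamma^{\circ k}$ for $j\ge2$, $k\ge1$, all have norm $o(1)$.

Thus $\zeta^{\circ2}\equiv W+2ee^\top$ and $\zeta^{\circ3}\equiv\zeta^{\circ4}\equiv I$. Since $n\max_{i\ne j}|\zeta_{ij}|^5=o(1)$, Taylor's theorem gives
$$f(\zeta)=\sum_{k\le4}f_k\zeta^{\circ k}+\Big(f(1)-\sum_{k\le4}f_k\Big)I+o(1),$$
and the lemma follows. ∎

We use the following result of Lu and Yau (2022) and Misiakiewicz (2022, Theorem 2). The empirical spectral distribution of $W$ converges weakly, in probability, to the Marchenko–Pastur law $\mu_\gamma$ with mean $1$ and ratio $\gamma$. The support of $\mu_\gamma$ starts at $\ell=(1-\sqrt\gamma)_+^2$.

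**Lemma 10.** $\lambda_{\min}(W)\ge\ell-o(1)$.

*Proof.* The matrix $W$ is the Gram matrix of the unit vectors $Y_i=\sqrt{p/(p-1)}\,(u_iu_i^\top-I/p)$, so we may assume $\gamma<1$. These vectors lie in a space of dimension $N=N_2\sim p^2/2$ and have second moment matrix $I/N$.

Let $G$ be a symmetric operator on this space, and put $\chi=\operatorname{tr}G^2/N=\mathbb E|GY|^2$. The map $u\mapsto Y$ is $O(1)$-Lipschitz, so the Poincaré inequality on the sphere gives $\operatorname{Var}(Y^\top GY)=O(\chi/p)$. Polynomials $F$ of degree at most $k$ on the sphere satisfy $\|F\|_j\le(j-1)^{k/2}\|F\|_2$ for $j\ge2$ (Beckner, 1992). Hence, for fixed $\epsilon>0$,
$$\mathbb P\big(|Y^\top GY-\operatorname{tr}G/N|>\epsilon/2\big)=O(\chi^3p^{-3}),\qquad \mathbb E|GY|^4=O(\chi^2). \tag{11}$$

Let $\Xi_k=\sum_{i\le k}Y_iY_i^\top$. Call $l>0$ a *barrier* for $\Xi_k$ if $k$ of its eigenvalues exceed $l$. The other eigenvalues are then zero. With $G=(\Xi_k-lI)^{-1}$, put $\varphi_k(l)=-1-\operatorname{tr}G/N$. At a barrier, $\varphi_k(l)\le1/l$ and $\varphi_k'(l)=-\chi$.

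Let $v=\sqrt\gamma/(1-\sqrt\gamma)$, so that $\ell=1/(1+v)-\gamma/v$. Fix a small $\epsilon$ and a large $L$. Start from $l_0=1/(1+v+2\epsilon)$, where $\varphi_0=v+2\epsilon$. Given a barrier $l_k\ge\ell/2$ with $\varphi_k(l_k)\ge v+\epsilon$, make two moves.

1. Lower it by the least $\rho_k\ge0$ that makes $\chi\le L$. We have $\rho_k\le L^{-1/2}$, since that shift makes $\|G\|\le\sqrt L$.
2. Lower it by a further $1/(Nv)$, and call the result $l_{k+1}$. Then $l_{k+1}\ge\ell/4$.

After the first move $\|G\|\le\sqrt{LN}$, so the second move changes $\chi$ by a factor $1+O(N^{-1/2})$. Evaluate $G$ and $\chi$ at $(\Xi_k,l_{k+1})$. For large $p$ we have $\chi\le2L$ and
$$\varphi_k(l_{k+1})\ge\varphi_k(l_k)+L\rho_k+\frac{\chi}{N(v+\epsilon/2)}.$$

Now reveal $Y=Y_{k+1}$. By (11), except with probability $O(p^{-3})$, we have $-1-Y^\top GY\ge v+\epsilon/2$. Adding $YY^\top$ then changes the sign of $\det(\Xi_k-l_{k+1}I)$, so $l_{k+1}$ is a barrier for $\Xi_{k+1}$. The Sherman–Morrison formula gives
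$$\varphi_{k+1}(l_{k+1})\ge\varphi_k(l_k)+L\rho_k+\frac{\chi-|GY|^2}{N(v+\epsilon/2)}.$$

Stop the construction if one of its conditions fails. The last terms above, set to zero after stopping, are martingale differences with variance $O(N^{-2})$. By Doob's inequality and a union bound, with high probability all their partial sums exceed $-\epsilon$ and none of the $n$ exceptional events occurs. On this event, induction gives
$$4/\ell\ge\varphi_k(l_k)\ge v+\epsilon+L\sum_{j<k}\rho_j,\qquad\text{so}\qquad l_k\ge l_0-\frac n{Nv}-\frac4{\ell L}.$$
The last bound is arbitrarily close to $\ell$ when $\epsilon$ is small and $L,p$ are large. The construction therefore reaches $k=n$, and $\lambda_{\min}(W)>l_n$. ∎

Let $\psi$ be the projection of $\mathbf 1$ onto $\ker X^\top$, scaled so that $\mathbf 1^\top\psi=1$. We have $|X^\top\mathbf 1|^2=O(n)$ and, by (7), $\lambda_{\min}(X^\top X)\asymp p$. Hence $|\psi|=O(1/p)$. Let $\mathcal W$ be the set of unit vectors $w$ with $\mathbf 1^\top w=0$ and $X^\top w=0$.

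**Lemma 11.** Fix $\vartheta>0$. The minimum of $w^\top Ww-\vartheta(\hat e^\top w)^2$, over all unit vectors or over $\mathcal W$, converges in probability to
$$\ell(\vartheta)=\begin{cases}\dfrac{\vartheta}{\vartheta+2}-\alpha\vartheta,&\sqrt\gamma>\dfrac2{\vartheta+2},\\[2mm] \ell,&\text{otherwise.}\end{cases}$$
For $\kappa\in[\kappa_0,\bar\kappa)$, the number $\ell(\theta/a)+b/a$ has the sign of $\Lambda(\kappa)-\alpha$.

*Proof.* For $l<\ell$, let $v(l)=\gamma\int(x-l)^{-1}d\mu_\gamma(x)$. The Marchenko–Pastur equation reads $l=1/(1+v)-\gamma/v$. As $l$ increases to $\ell$, $v$ increases from $0$ to $\sqrt\gamma/(1-\sqrt\gamma)$, or to $\infty$ if $\gamma\ge1$.

By Lemma 10, $(W-lI)^{-1}$ is positive definite and bounded with high probability. Since $\hat e$ is independent of $U$, its conditional mean and variance give
$$\hat e^\top(W-lI)^{-1}\hat e\to v(l)/2.$$
So, with high probability, $W-lI-\vartheta\hat e\hat e^\top$ is positive definite if $v(l)<2/\vartheta$, and has a negative eigenvalue if $v(l)>2/\vartheta$. The minimum is also at most $\ell+o(1)$. This proves the limit over all unit vectors.

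The same argument applies to the compression of $W$ to $\{w:\mathbf 1^\top w=0,\ U^\top w=0\}$. This subspace depends only on $U$ and has codimension $o(n)$. For a unit vector $w$ in it, put $\tilde w_i=w_i/\sigma_i$. The vector $\tilde w-(\mathbf 1^\top\tilde w)\psi$ is orthogonal to $\mathbf 1$ and to the columns of $X$. It is within $O(\log p/p)$ of $w$, because $\mathbf 1^\top\tilde w=\sum_i(\sigma_i^{-1}-1)w_i=O(1)$. Since $\|W\|=O(p^{1/3})$, the limit over $\mathcal W$ follows.

Take $\vartheta=\theta/a$. In the first case of the formula, $\ell(\vartheta)+b/a=\vartheta(\Lambda-\alpha)$. In the second, both $\ell(\vartheta)+b/a$ and $\vartheta(\Lambda-\alpha)$ are at least $(\vartheta/(\vartheta+2))^2+b/a$, which is positive by (2). ∎

The fourth lemma is deterministic, and we apply it as follows. If a bad event does not have vanishing probability, we can select outcomes in it, along a subsequence, on which any given finite list of bounds in probability holds with ordinary $O$ and $o$.

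**Lemma 12.** Consider a sequence of outcomes on which (7) holds. Let $d'$ be uniformly bounded distance matrices that embed at curvatures $\kappa_p$. If $\|d'-d\|_n=o(p^{-1/2})$, then $\liminf\kappa_p\ge\kappa_0$.

*Proof.* Suppose that $\kappa_p\to\kappa\in[-\infty,\kappa_0)$ along a subsequence. If $\kappa$ is finite, let $\phi=q_{\kappa_p}$ and $\varkappa=\kappa_p$. If $\kappa=-\infty$, let
$$\lambda=\sqrt{-\kappa_p},\qquad \phi(r)=\cosh(\lambda r)^{2/(T_0\lambda)}-1,\qquad \varkappa=-1.$$

In the second case, (5) gives $\cosh(\lambda d'_{ij})=g_ig_j(1-\langle v_i,v_j\rangle)$ with $g_i>0$ and $|v_i|<1$. For $0<s<1$, all nonconstant Taylor coefficients of $(1-x)^s$ are negative. So $J+\phi(d')$ has at most one positive eigenvalue (compare Monod and Py, 2019).

In both cases, then, $Q'=\phi(d')$ satisfies (6) with curvature $\varkappa$. The functions $\phi$ are uniformly Lipschitz on bounded sets and are bounded in $C^2$ near $D$. By (7),
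$$\big\|Q'-\phi(D)J+T_0\phi'(D)UU^\top\big\|_n=o(p^{-1/2}).$$
In particular $1-\varkappa\operatorname{av}Q'$ is bounded below by a positive constant. Taking $\psi=\mathbf 1/n$ in (6) shows that
$$G=-\Pi Q'\Pi-\frac{\varkappa\,(\Pi\overline{Q'})(\Pi\overline{Q'})^\top}{1-\varkappa\operatorname{av}Q'}\succeq0.$$
By (7) again, $\|G-T_0\phi'(D)UU^\top\|_n=o(p^{-1/2})$ and $\|UU^\top\|_n^2\sim1/p$. Since $Q'$ has zero diagonal, $\operatorname{tr}G=n(\phi(D)+o(1))$. The inequality $\operatorname{tr}(U^\top GU)\le\|U\|^2\operatorname{tr}G$ therefore gives
$$T_0\phi'(D)\le\phi(D)+o(1).$$
For finite $\kappa$ this says $T_0\le T$, which is false because $T$ is strictly increasing. For $\kappa=-\infty$ it is false because $T_0\phi'(D)=2\tanh(\lambda D)(\phi(D)+1)$. ∎

*Proof of Theorem 3.* Write $Q=q_\kappa(d)=-f^\kappa(\zeta)$.

**Part 2.** Uniformly over $\kappa\in\mathcal K$, Lemma 9 and $\mathbb Ee_i=O(1/p)$ give
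$$-Q\equiv-q_\kappa(D)J+f_1(\hat e\mathbf 1^\top+\mathbf 1\hat e^\top+XX^\top)+(f_1\omega+2f_2)\hat e\hat e^\top+f_2W+f_*I.$$
Let $\eta,g,H,E$ describe the negligible part, as in (10). Choose $\bar y$ with $2\bar y-\kappa\bar y^2=q_\kappa(D)-\eta$ and $1-\kappa\bar y>0$. Then $1-\kappa\bar y=\sqrt C+o(1)$. Put
$$y=\bar y\mathbf 1-\frac{f_1\hat e+g}{1-\kappa\bar y}.$$
With high probability, $y$ and $d$ meet the side conditions of Lemma 8(1). This choice cancels all terms involving $\mathbf 1$. By (8),
$$y\mathbf 1^\top+\mathbf 1y^\top-\kappa yy^\top-Q=f_1XX^\top+XH^\top+HX^\top+T_0^2S\,(aW+bI-\theta\hat e\hat e^\top)+o(1).$$
The sum of the first three terms is at least $-HH^\top/f_1=o(1)$. By Lemma 11, the matrix $W+(b/a)I-(\theta/a)\hat e\hat e^\top$ is bounded below by a positive constant at each $\kappa\in\mathcal K$. The bound is uniform, because $\mathcal K$ is compact and $|\hat e|^2\to\alpha$. Lemma 8(1) gives $\mathcal K\subset\mathcal I$.

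**An expansion of $\mathcal F$.** Let $\mathcal F(\kappa,w)$ be the expression (6), with the vector $\psi$ defined before Lemma 11. For $w\in\mathcal W$ we have $e^\top w=\hat e^\top w$. Lemma 9 gives, uniformly over $\mathcal W$ and over bounded $\kappa$,
$$\begin{aligned}w^\top f(\zeta)w&=f_2w^\top Ww+f_*+(f_1\omega+2f_2)(e^\top w)^2+o(1),\\ \psi^\top f(\zeta)w&=f_1e^\top w+o(1),\\ \psi^\top f(\zeta)\psi&=f_0+o(1).\end{aligned}$$
These hold both for $f=f^\kappa$ and for $f=\partial_\kappa f^\kappa$. Define
$$\mathcal F^\infty=C\big[f_2w^\top Ww+f_*+(f_1\omega+2f_2)(e^\top w)^2\big]-\kappa f_1^2(e^\top w)^2.$$
Whenever $w^\top Ww$ is bounded, $\partial_\kappa(\mathcal F-\mathcal F^\infty)=o(1)$ uniformly for bounded $\kappa$.

Both functions vanish at $\kappa_0$. For $\mathcal F^\infty$ this follows from (8). For $\mathcal F$, let $y_i=q_{\kappa_0}(r_i)$. Since $X^\top w=X^\top\psi=0$, equation (5) gives, at $\kappa=\kappa_0$,
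$$w^\top Qw=-\kappa_0(y^\top w)^2,\qquad \psi^\top Qw=(1-\kappa_0\psi^\top y)\,y^\top w,\qquad 1-\kappa_0\psi^\top Q\psi=(1-\kappa_0\psi^\top y)^2.$$
Substituting in (6) gives zero. Therefore
$$|\mathcal F-\mathcal F^\infty|\le o(1)\,|\kappa-\kappa_0|. \tag{12}$$
This is what allows us to exclude curvatures arbitrarily close to $\kappa_0$. For $\kappa<\bar\kappa$, (8) gives
$$\mathcal F^\infty=T_0^2SC\,\big[a\,w^\top Ww+b-\theta(e^\top w)^2\big].$$

**Part 1.** The law $\mu_\gamma$ has mass on both sides of $1$. By interlacing, with high probability some $w\in\mathcal W$ has $e^\top w=0$ and $w^\top Ww=1$. For this vector, Lemma 2 gives a constant $c>0$ with
$$\mathcal F^\infty=T_0^2SC(a+b)\le-c|\kappa-\kappa_0|\quad\text{on }[\kappa_0-1,\kappa_0].$$
By (12) and Lemma 8(2), $\mathcal I$ misses $[\kappa_0-1,\kappa_0)$. Lemma 12 with $d'=d$ excludes all smaller curvatures.

**Part 3.** Let $\kappa'\in\mathcal K\cap[\kappa_0,\bar\kappa)$. By Lemma 11 there is $c>0$ such that, with high probability, some $w\in\mathcal W$ satisfies
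$$w^\top Ww+b/a-(\theta/a)(e^\top w)^2\le-2c$$
at $\kappa'$. Since $(e^\top w)^2\le\alpha+o(1)$, the quantity $w^\top Ww$ is bounded, and the left side is at most $-c$ on a fixed neighborhood of $\kappa'$. There $a/(\kappa-\kappa_0)$ is bounded below. So (12) and Lemma 8(2) exclude every $\kappa>\kappa_0$ in that neighborhood.

Next choose $\vartheta$ with $\ell(\vartheta)<-1$. Lemma 11 gives $w\in\mathcal W$ with $w^\top Ww$ bounded and $(e^\top w)^2\ge1/\vartheta$. At $\bar\kappa$ we have $C=0$, so $\mathcal F^\infty\le-\bar\kappa f_1^2/\vartheta$. This excludes a fixed neighborhood of $\bar\kappa$.

For any larger $\kappa$, an embedding would put all $\sqrt\kappa\,d_{ij}$ with $i\ne j$ in $[\pi/2+c,\pi]$, for a fixed $c>0$. This contradicts $\sum_{i,j}\cos(\sqrt\kappa\,d_{ij})\ge0$. The rest of $\mathcal K$ is compact, so finitely many of the neighborhoods above cover it. ∎

### A.4 Proof of Theorem 5

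Let $\epsilon=\kappa-\kappa_0$. Implied constants depend only on $\kappa_0,\kappa_1,R$. Since $f^{\kappa_0}$ is affine, the derivatives of $f=f^\kappa$ of orders two to four are $O(\epsilon)$ on $[-1,1]$. By (9), the coefficients $f_1,f_2,f_3$ are positive, and so is
$$\rho_0=f(1)-f_0-f_1-f_2-f_3=O(\epsilon).$$

Let $\bar y=q_\kappa(D)/(1+\sqrt C)$, so that $1-\kappa\bar y=\sqrt C$ and $2\bar y-\kappa\bar y^2=-f_0$. Send a point of the ball with coordinates $(e,x,u)$ and $e\le p^{-1/2}$ to the point of $\mathcal M^{p'}(\kappa)$ with coordinates
$$y=\bar y-\frac{f_1e}{\sqrt C},\qquad V=\Big(\sqrt{f_1}\Big(1+\frac{2f_2e}{f_1}\Big)x,\ \sqrt{f_2}\,x^{\otimes2},\ \sqrt{f_3}\,x^{\otimes3},\ \sqrt\rho\,u^{\otimes4}\Big).$$
Here $\rho$ is chosen so that $|V|^2=2y-\kappa y^2$. We have $\rho=\rho_0+O(e)$, so $0<\rho\le2\rho_0$ for large $p$. Send all other points to the origin. Let $F'_p$ be the image of the uniform law, and let $d'_{ij}$ be the distance between the images of $Z_i$ and $Z_j$.

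With high probability, $e_i\le p^{-1/2}$ and $|t_{ij}|\le p^{-1/4}$ for all $i\ne j$. On this event, (5) and Taylor's theorem give
$$\begin{aligned}-q_\kappa(d'_{ij})&=f_0+f_1(e_i+e_j)+\frac{\kappa f_1^2}Ce_ie_j+\langle V_i,V_j\rangle,\\ -q_\kappa(d_{ij})&=f_0+f_1\zeta_{ij}+f_2\zeta_{ij}^2+f_3\zeta_{ij}^3+O(\epsilon\zeta_{ij}^4).\end{aligned}$$
By (8), $\kappa f_1^2/C-f_1\omega=O(\epsilon)$. Hence both right sides equal
$$f_0+f_1\zeta_{ij}+2f_2(e_i+e_j)\Gamma_{ij}+f_2\Gamma_{ij}^2+f_3\Gamma_{ij}^3+O\big(\epsilon(e_i^2+e_j^2+t_{ij}^4)\big).$$
Both distances are $D+o(1)$, and $q_\kappa'(D)>0$. So
$$|d'_{ij}-d_{ij}|=O\big(\epsilon(e_i^2+e_j^2+t_{ij}^4)\big).$$

Use the same $Z$ and $\nu$ in the two models. All edge probabilities are at most $\exp(-D/2)$, so the conditional Kullback–Leibler divergence between the graphs is $O(\sum_{i<j}(d'_{ij}-d_{ij})^2)$. Its expectation on the event above is $O(\epsilon^2n^2p^{-4})$. The inequalities of Pinsker and Jensen give the stated bound.

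To obtain a continuous density, move each image point independently according to a smooth radial density supported within distance $p^{-5}$. This changes the total variation by $O(n^2p^{-5})=o(1)$. ∎

### A.5 Proof of Theorem 6

We need two more lemmas. The first refines the classical positive definiteness of $\exp(-d)$ (see Faraut and Harzallah, 1974). It says that replacing every angle at the origin by a right angle can only decrease this kernel. Define
$$\Psi(q_\kappa(r))=\exp(-r),\qquad k(y,y')=\Psi(y+y'-\kappa yy').$$
At $q_\kappa(D)$,
$$\Psi'=-\frac{\exp(-D)}S,\qquad \Psi''=\exp(-D)\Big(\frac1{S^2}+\frac C{S^3}\Big). \tag{13}$$

**Lemma 13.** For any configuration $(y_i,V_i)$ at curvature $\kappa$, with distances $d'$,
$$\exp(-d')\succeq\big(k(y_i,y_j)\big)_{ij}\succeq0.$$
If $\kappa>0$, then also $\exp(-d')\succeq\kappa^{-1/2}\exp\big(-\pi/(2\sqrt\kappa)\big)\,c_\kappa(d')$.

*Proof.* Let $\lambda=\sqrt{|\kappa|}$ and $g_i=1-\kappa y_i$. By (5), $x:=c_\kappa(d'_{ij})=g_ig_j+\kappa\langle V_i,V_j\rangle$.

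If $\kappa>0$, then $\exp(-d'_{ij})=\exp((\arcsin x-\pi/2)/\lambda)$. This is a power series in $x$ with nonnegative coefficients, convergent on $[-1,1]$. Keeping only its linear term gives the last claim.

If $\kappa<0$, then $\log(2x)-\operatorname{arccosh}x$ is a series in $x^{-2}$ with nonnegative coefficients. So $\exp(-d'_{ij})$ is a nonnegative combination of the powers
$$x^{-s}=(g_ig_j)^{-s}\Big(1-\frac{\lambda^2\langle V_i,V_j\rangle}{g_ig_j}\Big)^{-s},\qquad s>0.$$

In either case, expand in powers of $\langle V_i,V_j\rangle$. By the Schur product theorem every term is positive semidefinite, and the terms of degree zero sum to $k(y_i,y_j)$. The case $\kappa=0$ follows by letting $\kappa\to0$ with the polar coordinates fixed. ∎

From now on assume (A1), (A2), $\nu\equiv0$ and $n/p^2\to\infty$. Let $P=\exp(-d)$, let $w$ be the vector in (4), and put $m=e^\top w$. For vectors, write $v\approx v'$ if $|v-v'|_n=o(1/p)$.

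**Lemma 14.** We have $\|\Pi P\Pi\|=O(n/p)$, $|w|=O(\sqrt n/p)$ and $m\asymp n/p^2$. Moreover,
$$\frac{w^\top Pw}{m^2}\to T_0^2\exp(-D)\Big(1+\frac1{S_0C_0}\Big). \tag{14}$$

*Proof.* Write $P=h(\zeta)$. The function $h$ is bounded, and smooth near $0$, so its Taylor expansions at $0$ hold with the usual remainder bounds on all of $[-1,1]$. By (13), $h_1=T_0\exp(-D)$, and $h_1\omega+2h_2$ is the right side of (14). By (7), $\|P-h_0J-h_1UU^\top\|_n=O(1/p)$. This gives $\|\Pi P\Pi\|=O(n/p)$.

For $j\ne i$, the mean $\mathbb E[P_{ij}\mid Z_i]$ depends only on $r_i$. It equals a constant plus $h_1e_i+O(e_i^2+p^{-3/2})$. Form $w^0$ from these means in the way that $w$ is formed from the observed fractions, and put $\xi=w-w^0$. Then
$$|w^0|=O(\sqrt n/p),\qquad e^\top w^0\sim\frac{h_1n}{2p^2},\qquad |\xi|=O(1).$$
Since $|e|=O(\sqrt n/p)$, it follows that $|w|=O(\sqrt n/p)$ and $m\sim e^\top w^0$.

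Given the positions in $\mathcal N_1$, the vector $\xi$ is the centered average of $|\mathcal N_2|$ independent vectors with mean zero. Each has covariance equal to a diagonal matrix bounded by $I$, from the edge noise, plus a positive semidefinite matrix of trace $O(n/p)$, from the position of the node in $\mathcal N_2$. On vectors that are supported on $\mathcal N_1$ and sum to zero, $P$ has trace at most $n$ and norm $O(n/p)$. Hence
$$\xi^\top P\xi=O(1+n/p^2)=o(m^2).$$

Now condition on all the radii. Expand $h$ to fourth order, and use the symmetry of $t_{ij}$, $\mathbb Et_{ij}^2=1/p$ and $\sigma_i^2=1-2e_i-\omega e_i^2$. For $i\ne j$ this gives
$$\mathbb E[P_{ij}\mid r_i,r_j]=g(e_i)+g(e_j)+(h_1\omega+2h_2)e_ie_j+E_{ij},$$
where $g$ is a bounded function depending on $p$, and $\mathbb EE_{ij}^2=O(p^{-5})$. The entries $P_{ij}$ with $i<j$ are pairwise independent given the radii. So $(w^0)^\top Pw^0$ has conditional variance $O(|w^0|^4)$. Since $\mathbf 1^\top w^0=0$,
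$$(w^0)^\top Pw^0=(h_1\omega+2h_2)(e^\top w^0)^2+O\big(|w^0|^2(1+np^{-5/2})\big).$$
The error is $o(m^2)$. As $P\succeq0$, the triangle inequality for the seminorm $\sqrt{v^\top Pv}$ gives (14). ∎

*Proof of Theorem 6.*

**Coverage.** Fix any configuration, with probability matrix $P'$. Then $\mathbb E\|A-P'\|\le L_0\sqrt n$ for an absolute constant $L_0$ (Vershynin, 2018, Section 4.4). The vector $w$ does not depend on the edges inside $\mathcal N_1$. Given $w$, the variable $w^\top(A-P')w$ therefore has mean zero and variance at most $|w|^4$. So (4) fails with probability at most $L_0/L+L^{-2}$, which is at most $\delta$ for large $L$.

**Reduction to bounded configurations.** Suppose that the second claim fails for some $\epsilon$. Conditioning on $Z_i$, and using $n^{-1/2}=o(1/p)$, gives the bounds in probability
$$\Pi\overline\zeta\approx\Pi e,\qquad \Pi\overline{\zeta^{\circ2}}\approx0,\qquad \overline{|\zeta|^{\circ3}}\approx0. \tag{15}$$
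As explained before Lemma 12, select outcomes on which (7), (15), Lemma 14 and the bounds $\|A-P\|=O(\sqrt n)$ and $w^\top(A-P)w=O(|w|^2)$ all hold, and on which some $\kappa_p\in\mathcal C$ has $|\kappa_p-\kappa_0|>\epsilon$. The associated matrices satisfy
$$\|P'-P\|=O(\sqrt n),\qquad \sqrt{w^\top P'w}\le\sqrt{w^\top Pw}+O(|w|). \tag{16}$$
Both $P$ and $P'$ are positive semidefinite with trace $n$. Hence
$$\|P'-P\|_n^2\le2\|P'-P\|/n=O(n^{-1/2})=o(1/p). \tag{17}$$

All entries of $P$ are at least $\exp(-2R)$. By (17), some point $z$ of the competing configuration is within $2R+1$ of at least $n/2$ of its points. Suppose that $j$ points are farther than $4R+2$ from $z$. Then $P-P'$ has a $j\times\lceil n/2\rceil$ submatrix with entries bounded below by a positive constant, so (16) forces $j=O(1)$.

Move these $j$ points to $z$. This changes $P'$ by $O(\sqrt n)$ in norm. Since $P'$ is a Gram matrix of unit vectors, it changes $\sqrt{w^\top P'w}$ by at most $2\sqrt j\,|w|$. So (16) and (17) still hold, and now $d'\le8R+4$.

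By (17) and Lemma 12, $\liminf\kappa_p\ge\kappa_0$. Most $d'_{ij}$ are $D+o(1)$, and a sphere of curvature $\kappa$ has diameter $\pi/\sqrt\kappa$, so $\limsup\kappa_p\le4\bar\kappa$. Pass to a subsequence with $\kappa_p\to\kappa\in(\kappa_0,4\bar\kappa]$. Since $|w|=o(m)$, (14) and (16) give
$$\limsup\frac{w^\top P'w}{m^2}\le T_0^2\exp(-D)\Big(1+\frac1{S_0C_0}\Big). \tag{18}$$
We will contradict this bound.

**Row means.** Let $Q=q_{\kappa_p}(d)$, $Q'=q_{\kappa_p}(d')$ and $\Delta=P'-P$. Since $P'\succeq0$, the variance of the entries in row $i$ of $P'$ is at most
$$\|\Pi P'\Pi\|\,P'_{ii}/n=O(1/p).$$
The same holds for $P$, and hence for $\Delta$. If $\rho_i$ is the root mean square of row $i$ of $\Delta$, it follows that $\rho_i^2=O(|\overline\Delta_i|+\rho_ip^{-1/2})$.

The functions $\phi(x)=q_{\kappa_p}(-\log x)$ are bounded in $C^2$ on the range of the entries of $P$ and $P'$. So
$$Q'_{ij}-Q_{ij}=\phi'(\overline P_i)\Delta_{ij}+O\big(|\Delta_{ij}|\,|P_{ij}-\overline P_i|+\Delta_{ij}^2\big).$$
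Averaging over $j$ gives $\overline{Q'}_i-\overline Q_i=O(|\overline\Delta_i|+\rho_ip^{-1/2})$. We have $|\overline\Delta|_n=O(n^{-1/2})$ by (16), and $|\rho|_n=o(p^{-1/2})$ by (17). Thus $\overline{Q'}\approx\overline Q$. Expanding $Q=-f^{\kappa_p}(\zeta)$ and using (15), we obtain
$$\Pi\overline{Q'}\approx-T_0S\,\Pi e,\qquad \operatorname{av}Q'\to q_\kappa(D), \tag{19}$$
where $S$ and $C$ are now evaluated at the limit $\kappa$. Note also that $v\approx0$ implies $w^\top v=o(m)$.

**Case 1: $\kappa\ge\bar\kappa$.** The matrix $M=J-\kappa_pQ'$ is positive semidefinite, and $\operatorname{av}M\to C\le0$. So $\kappa=\bar\kappa$ and $\operatorname{av}M\to0$. By (19), $w^\top\overline M\sim\kappa T_0Sm$. The Cauchy–Schwarz inequality
$$(w^\top\overline M)^2\le(\operatorname{av}M)\,w^\top Mw$$
then gives $w^\top Mw/m^2\to\infty$. By the last claim of Lemma 13, this contradicts (18).

**Case 2: $\kappa_0<\kappa<\bar\kappa$.** Place the origin at the centroid of the competing configuration. This is the mean of the points in Euclidean space, and their normalized sum in the sphere or hyperboloid model. The sum is nonzero because $1-\kappa_p\operatorname{av}Q'\to C>0$. Then $\sum_iV_i=0$ and $1-\kappa_p\bar y>0$, where $\bar y$ is the mean of the $y_i$. By (5),
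$$\overline{Q'}_i=\bar y+(1-\kappa_p\bar y)y_i,\qquad \operatorname{av}Q'=2\bar y-\kappa_p\bar y^2.$$
So (19) gives $1-\kappa_p\bar y\to\sqrt C$ and
$$y-\bar y\mathbf 1\approx-\frac{T_0S}{\sqrt C}\,\Pi e.$$
The $y_i$ are bounded, and $\mathbb Ee_i^4=O(p^{-4})$. Including the corresponding empirical bound among those we selected, we get $((y_i-\bar y)^2)_i\approx0$.

Let $k$ be the kernel of Lemma 13 at curvature $\kappa_p$, with subscripts denoting partial derivatives. By (13),
$$k_{12}(\bar y,\bar y)\to k_*:=C\Psi''-\kappa\Psi'=\frac{C\exp(-D)}{S^2}\Big(1+\frac1{SC}\Big).$$
The argument of $\Psi$ in $k(\cdot,\bar y)$ is at least $\bar y$, and at most $2/\kappa_p-\bar y$ when $\kappa_p>0$. It thus stays away from the singularities of $\Psi$, and $k_2(\cdot,\bar y)$ is bounded in $C^2$ on the range of the $y_i$. Taylor's theorem and $\mathbf 1^\top w=0$ give
$$\sum_iw_ik_2(y_i,\bar y)=-k_*\frac{T_0S}{\sqrt C}\,m+o(m).$$

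Apply the Cauchy–Schwarz inequality for the positive semidefinite kernel $k$ to the weights $w$ and a difference quotient at $\bar y$. With Lemma 13, this gives
$$w^\top P'w\ge\sum_{i,j}w_iw_jk(y_i,y_j)\ge\frac{\big(\sum_iw_ik_2(y_i,\bar y)\big)^2}{k_{12}(\bar y,\bar y)}=\Big[T_0^2\exp(-D)\Big(1+\frac1{SC}\Big)+o(1)\Big]m^2.$$
By Lemma 2, $1/(SC)-1/(S_0C_0)=\theta>0$. This contradicts (18) and completes the proof. ∎
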